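# Collective chaos locks almost every unit in infinite excitatory and inhibitory populations of Adler units and theta neurons

Claude

*Autonomous unpublished manuscript*

We consider the Ott–Antonsen equations for infinite, globally coupled excitatory and inhibitory populations of Adler units or theta neurons with Lorentzian excitabilities. We prove that in every ergodic state of positive entropy, almost every unit is locked to the mean field, in the sense that it forgets its initial phase exponentially fast. No small parameter, genericity or uniform hyperbolicity is assumed. The result follows from a theorem on one-dimensional Dirac and Schrödinger equations. Let the potential be a real-analytic observable of a finite-dimensional real-analytic flow with a compactly supported ergodic measure. Then either the potential has zero entropy, or the Lyapunov exponent is positive at almost every energy. For Adler units we also prove that states of positive entropy, carried by horseshoes, exist on an open set of parameters.

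**The Ott–Antonsen method replaces a large neural population by a few equations for its order parameters. One would like to read from their solutions what the individual neurons are doing. At a fixed point, the neurons that fire do so out of step. On a limit cycle, locked groups alternate with strips of drifting neurons. This paper treats the chaotic regime of two standard models, in the limit of infinitely many units. Once the order parameters have positive entropy, the drifting strips disappear, and the late spike times of almost every neuron are determined by its excitability and the macroscopic trajectory.**

## 1. Introduction

The ansatz of Ott and Antonsen [1] gives exact low-dimensional equations for infinite populations of phase oscillators, and it has become a standard route from spiking neurons to macroscopic models [2, 3]. Roulet and Mindlin [4] applied it to the neural oscillator, formed by an excitatory and an inhibitory population. They expressed the mean activities through the order parameters and found fixed points, limit cycles and, numerically, a chaotic attractor. From raster plots of the first two regimes they concluded that synchronized firing is tied to the time dependence of the mean field. They did not examine the individual units in the chaotic regime.

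Collective chaos has been reported in other populations of this kind [5, 6]. In a heterogeneous model with delay, Pazó and Montbrió [5] drove each neuron with the chaotic mean field and found numerically that all the resulting Lyapunov exponents were negative. Synchronization by weak common white noise is well understood [7]. A mean field, however, is smooth, deterministic and of arbitrary size.

The phase equation of a unit is the projective form of a Dirac or Schrödinger equation, with the excitability as energy and the input as potential. The unit locks exactly when this equation has a positive Lyapunov exponent. Kotani's theory [8] gives positivity at almost every energy for nondeterministic potentials, but our inputs are analytic in time and so are determined by their past. Boshernitzan and Damanik [9] record a general expectation that positive entropy goes with positive exponents. The closest theorems concern discrete operators over uniformly hyperbolic maps. Chulaevsky and Spencer [10] treat small coupling. Avila, Damanik and Zhang [11] obtain positivity off a discrete set of energies for Hölder potentials, under hypotheses that include a fixed point and a measure with local product structure. No such structure is known for the attractor of [4].

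In this work we prove that, for analytic flows and observables, positive entropy of the potential is enough. To our knowledge this is new in spectral theory as well. The proof uses Kotani's relation between past and future, the holonomies of cocycles with zero exponent [12], and Krein's inverse problem [13]. The idea of bounding entropy by polynomial approximation goes back to Yomdin [14]. The new step is to show that a positive fraction of unlocked units makes the future input, on an unstable manifold, close to a rational function of subexponential degree.

Section 2 states the result for Adler units and reduces it to the general theorem, which is proved in Sections 3 and 4. Section 5 treats theta neurons and Schrödinger operators. Section 6 gives a consequence for finite networks, and Section 7 discusses the scope of the results. Appendix A contains the inverse problem, and Appendix B constructs chaotic states.

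## 2. Adler units in their mean field

In the infinite population limit of [4], an excitatory unit of excitability $\omega$ obeys

$$\dot\theta=\omega-\cos\theta+I, \tag{1}$$

and an inhibitory unit obeys the same equation with input $\tilde I$. The inputs are

$$I=k_E(1-\operatorname{Re}z)-k_I(1-\operatorname{Re}\tilde z),\qquad \tilde I=\tilde k_E(1-\operatorname{Re}z)-\tilde k_I(1-\operatorname{Re}\tilde z). \tag{2}$$

For Lorentzian excitabilities with centers $\omega_0,\tilde\omega_0$ and half-widths $\Delta,\tilde\Delta$, the order parameters satisfy

$$\dot z=[-\Delta+i(\omega_0+I)]z-\tfrac i2(1+z^2),\qquad \dot{\tilde z}=[-\tilde\Delta+i(\tilde\omega_0+\tilde I)]\tilde z-\tfrac i2(1+\tilde z^2). \tag{3}$$

The two widths and the four couplings are positive.

A *state* is an ergodic invariant probability measure $\mu$ of these equations on $|z|,|\tilde z|\le1$. We call an excitability *locked* if there is $\lambda<0$ with the following property. For $\mu$-almost every trajectory, any two distinct solutions of the phase equation, other than one exceptional solution, satisfy

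$$\lim_{t\to\infty}\frac1t\log\big|e^{i\theta_1(t)}-e^{i\theta_2(t)}\big|=\lambda .$$

**Theorem 1.** *In every state of Eqs. (3) with positive Kolmogorov–Sinai entropy, Lebesgue-almost every excitability is locked, in both populations.*

The general setting is as follows. Let $\varphi_t$ be the flow of a real-analytic vector field on an open subset of $\mathbb R^m$. Let $\mu$ be an ergodic invariant probability measure with compact support $K$, and let $Q$ be a complex-valued real-analytic function near $K$. The *entropy of the signal* $Q$ is the entropy of the factor generated by the functions $Q\circ\varphi_t$, $t\in\mathbb R$. Consider

$$\dot u=A(\varphi_tx,\omega)u,\qquad A=\begin{pmatrix}i\omega/2&Q\\ \bar Q&-i\omega/2\end{pmatrix}. \tag{4}$$

The fundamental matrix $\Phi_x(t,\omega)$ has determinant one. We write $\pm L(\omega)$ for its Lyapunov exponents, with $L\ge0$.

**Theorem 2.** *In this setting, if $L$ vanishes on a set of real $\omega$ of positive Lebesgue measure, then the signal $Q$ has zero entropy.*

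*Proof of Theorem 1 from Theorem 2.* We first show that the input carries all the entropy of the state. The quantity $\rho=1-|z|^2$ satisfies $\dot\rho=2\Delta|z|^2+\rho\operatorname{Im}z$. A trajectory through $|z|=1$ therefore leaves the closed disk in backward time, and likewise for $\tilde z$. So $K$ lies in the open bidisk.

Suppose that two trajectories in $K$ have the same $I(t)$ for all $t$. The function $D=|z_1-z_2|^2/(\rho_1\rho_2)$ is bounded on $\mathbb R$, and Eqs. (3) give

$$\dot D=-2\Delta\Big(1+\frac{|z_1|^2}{\rho_1}+\frac{|z_2|^2}{\rho_2}\Big)D .$$

Hence $D\equiv0$. Since $k_I>0$, Eqs. (2) show that the trajectories have the same $\operatorname{Re}\tilde z$, and thus the same $\tilde I$. The same argument now gives $\tilde z_1=\tilde z_2$. The functions $I\circ\varphi_t$, $t\in\mathbb Q$, thus separate the points of $K$ and generate its Borel sets. So the signal $I$ has the entropy of $\mu$. The same holds for $\tilde I$, because $\tilde k_E>0$.

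Next add a variable $\zeta$ on the unit circle with $\dot\zeta=-iI\zeta$. The extended flow is analytic. By the Krylov–Bogolyubov argument and ergodic decomposition, it has an ergodic measure that projects to $\mu$. Take $Q=-i\zeta/2$. Then Eq. (1) is the equation for the ratio $u_1/u_2=\zeta e^{i\theta}$ in Eq. (4). Since $I=i\dot Q/Q$, the signal $Q$ has positive entropy, and Theorem 2 gives $L(\omega)>0$ for almost every $\omega$.

For two solutions $u,u'$ of Eq. (4),

$$\Big|\frac{u_1}{u_2}-\frac{u_1'}{u_2'}\Big|=\frac{|\det(u,u')|}{|u_2u_2'|},$$

and the determinant is constant. By Oseledets' theorem, all solutions outside one direction grow at rate $L$. This proves locking with $\lambda=-2L$. The inhibitory population is treated in the same way. ∎

The last formula also shows that an excitability with $L=0$ is not locked. For a constant or periodic input, $L$ vanishes on the Floquet bands. Fixed points and limit cycles therefore always leave a positive fraction of the units unlocked.

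## 3. Unlocked units relate the past to the future

In this section and the next we assume that $Z=\{\xi\in\mathbb R:L(\xi)=0\}$ has positive measure. We write $\omega=\xi+i\kappa$, and brackets denote averages with respect to $\mu$. Solutions of Eq. (4) satisfy

$$\frac{d}{dt}\big(|u_2|^2-|u_1|^2\big)=\kappa|u|^2. \tag{5}$$

For $\kappa>0$, the evolution of $u_1/u_2$ therefore maps the closed unit disk strictly into itself, uniformly in $x\in K$. This gives the usual Weyl solutions. Up to scalars, exactly one solution is square integrable at $-\infty$, and exactly one at $+\infty$. Their initial values are $(\alpha,1)$ and $(1,\beta)$ respectively.

The functions $\alpha(x,\omega)$ and $\beta(x,\omega)$ are continuous in $x$, holomorphic in $\omega$, and of modulus less than one. The first depends only on the past of the signal, and plays the role of the Ott–Antonsen mode amplitude. The second depends only on the future. Along the flow,

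$$\dot\alpha=i\omega\alpha+Q-\bar Q\alpha^2,\qquad \dot\beta=-i\omega\beta+\bar Q-Q\beta^2. \tag{6}$$

The first lemma is Kotani's argument [8], written for Eq. (4).

**Lemma 1.** *There is a Borel set $G\subset K$ of full measure such that, for each $x\in G$,*

$$\beta(x,\xi+i0)=\overline{\alpha(x,\xi+i0)}\quad\text{for almost every }\xi\in Z.$$

*Proof.* The two Weyl solutions have mean growth rates $\kappa/2+\operatorname{Re}\langle\bar Q\alpha\rangle$ and $-\kappa/2+\operatorname{Re}\langle Q\beta\rangle$. The time derivatives of $\log(1-|\alpha|^2)$ and $\log(1-|\beta|^2)$ have zero mean. By Eqs. (6), the two rates are therefore

$$\frac\kappa2\Big\langle\frac{1+|\alpha|^2}{1-|\alpha|^2}\Big\rangle\quad\text{and}\quad-\frac\kappa2\Big\langle\frac{1+|\beta|^2}{1-|\beta|^2}\Big\rangle .$$

Their signs identify them as $L$ and $-L$. Hence $L$ is harmonic for $\kappa>0$, and

$$\frac{2L}{\kappa}=\Big\langle\frac{1-|\alpha\beta|^2}{(1-|\alpha|^2)(1-|\beta|^2)}\Big\rangle .$$

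Eqs. (6) also give

$$\frac d{dt}\frac{\beta\,\partial_\omega\alpha}{1-\alpha\beta}=\frac{i\alpha\beta}{1-\alpha\beta}+\bar Q\,\partial_\omega\alpha .$$

Averaging this identity and differentiating $2L=\kappa+2\operatorname{Re}\langle\bar Q\alpha\rangle$, we find

$$2\partial_\kappa L=\Big\langle\frac{1-|\alpha\beta|^2}{|1-\alpha\beta|^2}\Big\rangle .$$

Since $|1-\alpha\beta|^2-(1-|\alpha|^2)(1-|\beta|^2)=|\alpha-\bar\beta|^2$, subtraction yields

$$\frac L\kappa-\partial_\kappa L\ \ge\ \frac18\big\langle|\alpha-\bar\beta|^2\big\rangle. \tag{7}$$

The positive harmonic function $\partial_\kappa L$ has a finite limit as $\kappa\downarrow0$ for almost every $\xi$. For $\xi\in Z$ we have $L(\xi+i\kappa)\to0$, because $L$ is nonnegative and upper semicontinuous. Thus $L/\kappa$ has the same limit as $\partial_\kappa L$, and the left side of Eq. (7) tends to zero almost everywhere on $Z$. Fatou's lemma and Fubini's theorem finish the proof. ∎

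Choose $\tau>0$ such that $f=\varphi_\tau$ is ergodic; all but countably many $\tau$ will do [15]. After cutting off the vector field away from $K$, we may regard $f$ as a smooth diffeomorphism of a torus. If $f$ has no positive exponent, Ruelle's inequality gives zero entropy and we are done.

Otherwise let $d$ be the dimension of the unstable manifolds $W^u(x)$, and let $\chi>0$ be smaller than every positive exponent of the flow. We apply the holomorphic version of the Pesin–Ruelle theorem [16, §5] to the complexified flow. For almost every $x$, it gives a holomorphic map $\sigma$ from a neighborhood of $0\in\mathbb C^d$ into $\mathbb C^m$, with $\sigma(0)=x$. For real $y$ this map parametrizes a neighborhood of $x$ in $W^u(x)$, and for complex $y$

$$|\varphi_t\sigma(y)-\varphi_tx|\le C|y|e^{-\chi|t|},\qquad t\le0. \tag{8}$$

At complex points we use the separate holomorphic extensions of $Q$ and $\bar Q$. Constants may depend on $x$.

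Let $\xi_0\in Z$ be a density point of $Z$. For some integer $l\ge1$ we have $\langle\log\|\Phi(-l\tau,\xi_0)\|\rangle<\chi l\tau/5$. By uniform continuity, this remains true when the norm is replaced by its supremum over a small complex disk $U$ centered at $\xi_0$. The subadditive ergodic theorem then gives, for almost every $x$,

$$\|\Phi_x(t,\omega)^{\pm1}\|\le Ce^{\chi|t|/4},\qquad t\le0,\ \omega\in U. \tag{9}$$

Fix $x\in G$ satisfying Eqs. (8) and (9).

**Lemma 2.** *After a rescaling of $y$, the following holds for every $\omega\in U$ with $\kappa>0$. There is a holomorphic function on the complex ball $|y|<2$, bounded by $3$, that equals $\alpha(\sigma(y),\omega)$ whenever $y$ is real and $\sigma(y)\in K$.*

*Proof.* Put

$$B(t)=\Phi_x(t)^{-1}\big[A(\varphi_t\sigma(y),\omega)-A(\varphi_tx,\omega)\big]\Phi_x(t).$$

Eqs. (8) and (9) give $\|B(t)\|\le C|y|e^{-\chi|t|/2}$ for $t\le0$. So $\dot Y=BY$, $Y(-\infty)=1$, has a solution that is holomorphic in $y$ and satisfies $\|Y(t)-1\|\le C|y|e^{-\chi|t|/2}$, uniformly on $U$.

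The matrix $\Phi_xY$ solves Eq. (4) along the orbit of $\sigma(y)$, and differs from $\Phi_x$ by $O(e^{-\chi|t|/4})$. Applied to $(\alpha(x,\omega),1)$, it thus gives a solution that is square integrable at $-\infty$. Hence $\alpha(\sigma(y),\omega)$ is the ratio of the components of $Y(0)(\alpha(x,\omega),1)$. Rescale $y$ so that $\|Y(0)-1\|\le1/4$ for $|y|<2$. The ratio is then holomorphic and bounded by $3$. ∎

We now transfer this regularity to $\beta$ on the set

$$S=\{y\in\mathbb R^d:\ |y|<1,\ \sigma(y)\in G\}.$$

This set may be fractal, so we use an interpolation formula adapted to it.

The restrictions to $S$ of the real polynomials of degree at most $n$ form a space of dimension at most $(n+1)^d$. Take a basis, and choose as many points $y_j\in S$ so that the modulus of the evaluation determinant is at least half its supremum. Cramer's rule gives real polynomials $\ell_j$ of degree at most $n$, with $|\ell_j|\le2$ on $S$, such that the remainder

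$$\mathcal E_nh(y)=h(y)-\sum_j\ell_j(y)h(y_j)$$

vanishes on $S$ for every polynomial $h$ of degree at most $n$. On bounded functions on $S$, the norm of $\mathcal E_n$ is at most $\Lambda_n=1+2(n+1)^d$.

**Lemma 3.** *For each $\kappa>0$ there is $c_0>0$ such that, for all $n\ge1$, $y\in S$ and $\xi\in\mathbb R$,*

$$|\mathcal E_n\beta(\sigma(y),\xi+i\kappa)|\le3\Lambda_n\exp\Big(-\frac{c_0n}{1+\xi^2}\Big). \tag{10}$$

*Proof.* On the unit ball, the function of Lemma 2 differs from its Taylor polynomial of degree $n$ by at most $3\cdot2^{-n}$. So $|\mathcal E_n\alpha|\le3\Lambda_n2^{-n}$ in the upper half of $U$.

Fix $y\in S$. The function $F(\omega)=\mathcal E_n\beta(\sigma(y),\omega)/(3\Lambda_n)$ is holomorphic and bounded by one in the upper half-plane. The numbers $\ell_j(y)$ are real, so Lemma 1 gives $|F(\xi+i0)|\le2^{-n}$ almost everywhere on $Z\cap U$.

Now $\log|F|$ is at most the Poisson integral of its boundary values. The set $Z\cap U$ is bounded and has positive measure, so its harmonic measure seen from $\xi+i\kappa$ is at least a constant times $(1+\xi^2)^{-1}$. This proves Eq. (10). ∎

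## 4. Computation of the entropy

We next recover the future signal from $\beta$. By compactness there are $\delta,M>0$ such that, for all $x\in K$, the functions $Q(\varphi_tx)$ and $\bar Q(\varphi_tx)$ extend holomorphically to $|\operatorname{Im}t|<\delta$ and are bounded there by $M$. Appendix A proves the following form of Krein's equation, with constants uniform on $K$.

**Lemma 4.** *(a) For $\kappa\ge4M$ we have $\beta(x,\omega)=\int_0^\infty r(s)e^{i\omega s}ds$, where $|r^{(p)}(s)|\le C_pe^{2Ms}$ for every $p\ge0$.*

*(b) For $t>0$, the operator $Rh(s)=\int_0^sr(s-s')h(s')\,ds'$ on $L^2(0,t)$ satisfies $1-RR^*\ge e^{-2Mt}$.*

*(c) The solution $c$ of*

$$(1-RR^*)c=-r\quad\text{on }[0,t] \tag{11}$$

*satisfies $c(t)=\bar Q(\varphi_tx)$, and $|c^{(p)}|\le C_pe^{Mt}$ for every $p\ge0$.*

Solving Eq. (11) amplifies errors at most exponentially in $t$, whereas a subexponential degree $n$ will give errors smaller than any exponential. This leads to the main estimate.

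**Lemma 5.** *Fix $\varepsilon>0$ and put $n=\lceil e^{\varepsilon T}\rceil$. For large $T$ and each $t\in[\tau,T]$ there are polynomials $P_t,D_t$ in $y$, of degree at most $2n^2$, with $D_t$ real and positive on $S$, such that*

$$\sup_{y\in S,\ \tau\le t\le T}\Big|\bar Q(\varphi_t\sigma(y))-\frac{P_t(y)}{D_t(y)}\Big|\longrightarrow0\qquad(T\to\infty).$$

*Proof.* Let $r_y$ be the kernel of Lemma 4 at $\sigma(y)$, and let $\tilde r_y=\sum_j\ell_j(y)r_{y_j}$. Define

$$g(s)=e^{-4Ms}\,\frac{r_y(s)-\tilde r_y(s)}{3\Lambda_n}\quad(s\ge0),\qquad g(s)=0\quad(s<0).$$

Each derivative of $g$ is bounded on $s\ge0$, uniformly in $y$ and $n$. By Lemma 3 with $\kappa=4M$, its Fourier transform satisfies $|\hat g(\xi)|\le\exp(-c_0n/(1+\xi^2))$.

Take $\Gamma\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,p-1$. For $s\ge0$ and $h>0$, Taylor's formula and Plancherel's identity give

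$$|g(s)|\le C_ph^p+\Big|\int g(s+hv)\Gamma(v)\,dv\Big|\le C_ph^p+\int|\hat g(\xi)|\,|\hat\Gamma(-h\xi)|\,d\xi .$$

Choose $h=n^{-1/8}$. The range $|\xi|\le n^{1/4}$ contributes $O(n^{1/4}e^{-c_0\sqrt n/2})$. The remaining range contributes less than any power of $1/n$, since $\hat\Gamma$ decays rapidly. As $p$ is arbitrary and $\Lambda_n$ grows polynomially, we obtain for every $p$

$$|r_y(s)-\tilde r_y(s)|\le C_p\,n^{-p}e^{4Ms},\qquad y\in S,\ s\ge0. \tag{12}$$

Call a quantity *negligible* if it is $O(e^{-bT})$ for every $b$, uniformly in $y\in S$ and $t\in[\tau,T]$. By Eq. (12), $r_y-\tilde r_y$ is negligible on $[0,T]$. So is $\|R-\tilde R\|$, where $\tilde R$ is convolution with $\tilde r_y$.

Let $\Pi$ be the orthogonal projection of $L^2(0,t)$ onto the polynomials in $s$ of degree less than $n$. On its range put

$$H_y=\Pi(1-\tilde R\tilde R^*)\Pi,\qquad \tilde c=-H_y^{-1}\Pi\tilde r_y .$$

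This is well defined for large $T$, because Lemma 4(b) gives $H_y\ge\frac12e^{-2MT}$.

By Lemma 4(c) and Jackson's theorem, there is a polynomial $c_*$ of degree less than $n$ with $\sup|c-c_*|\le C_pe^{MT}(T/n)^p$. This error is negligible. By Eq. (11),

$$H_y(c_*-\tilde c)=\Pi\big[(1-\tilde R\tilde R^*)c_*+\tilde r_y\big]$$

is then negligible in $L^2$, and hence so is $c_*-\tilde c$. Expansion in Legendre polynomials shows that the value at $t$ of a polynomial of degree less than $n$ is at most $nt^{-1/2}$ times its $L^2(0,t)$ norm. Therefore $\tilde c(t)-\bar Q(\varphi_t\sigma(y))$ is negligible.

In an orthonormal basis, $H_y$ is a Hermitian $n\times n$ matrix whose entries are polynomials of degree at most $2n$ in the real variable $y$. Cramer's rule gives $\tilde c(t)=P_t(y)/D_t(y)$ with $D_t=\det H_y$. ∎

We can now count the possible futures. Let $v$ be the real or the imaginary part of $\bar Q$. Choose a level $v_0$ with $\mu(v=v_0)=0$, and a margin $\gamma>0$.

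Apply Lemma 5 with $T=N\tau$ and $N$ large. For each $1\le j\le N$, it gives a real polynomial of degree at most $2n^2$ that has the sign of $v(f^j\sigma(y))-v_0$ at every $y\in S$ where this difference exceeds $\gamma$ in modulus. By Warren's theorem in the form of Pollack and Roy [17], $N\ge d$ real polynomials of degree at most $k$ in $d$ variables take at most $(CkN)^d$ sign vectors in $\{-,0,+\}^N$. Here $k=2n^2$, and $\varepsilon$ is arbitrary. We have thus proved:

(∗) *Almost every $x$ has a neighborhood $O_x$ in $W^u(x)$ with the following property. For every $\gamma>0$, the set $G\cap O_x$ splits into $e^{o(N)}$ Borel classes such that, for each $1\le j\le N$, no class meets both $\{v\circ f^j>v_0+\gamma\}$ and $\{v\circ f^j<v_0-\gamma\}$.*

To conclude we use a theorem of Ledrappier and Young [18, Lemma 3.1.1 and Theorem B]. It holds for any ergodic measure of a $C^2$ diffeomorphism of a compact manifold with a positive exponent. It provides a measurable partition $\mathcal U$ whose atoms lie in unstable manifolds, such that the $\sigma$-algebras $\mathcal F_k$ of $f^{-k}\mathcal U$ have these properties, modulo null sets:

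- They increase with $k\in\mathbb Z$, and together they generate all measurable sets.
- Their intersection $\mathcal F_{-\infty}$ is the Pinsker $\sigma$-algebra, that is, the largest factor of zero entropy.

*Proof of Theorem 2.* Let $\mathcal P$ be the partition into $\{v>v_0\}$ and its complement. Let $\mathcal M$ be the partition into the three sets

$$\{|v-v_0|>\gamma\},\qquad\{v_0<v\le v_0+\gamma\},\qquad\{v_0-\gamma\le v\le v_0\}.$$

Fix an integer $l\ge1$. Write $\mathcal P^N=\bigvee_{j=1}^Nf^{-jl}\mathcal P$, and likewise for other partitions. The letter $H$ now denotes Shannon entropy.

On almost every atom of $\mathcal U$, the conditional measure is carried by points of $G$ that satisfy (∗). Since an unstable manifold is second countable, for any $\epsilon>0$ finitely many of their neighborhoods cover conditional mass at least $1-\epsilon$. On this covered part, the class from (∗), taken up to time $Nl$, and the element of $\mathcal M^N$ together determine the element of $\mathcal P^N$. So, on the atom, the conditional entropy of $\mathcal P^N$ given $\mathcal M^N$ is at most $o(N)+\epsilon N\log2$.

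Since $\epsilon$ is arbitrary, bounded convergence gives $H(\mathcal P^N\mid\mathcal M^N\vee\mathcal F_0)=o(N)$. Moreover $H(\mathcal M^N)\le NH(\mathcal M)$, and $H(\mathcal M)\to0$ as $\gamma\to0$. Hence, for every $l$,

$$H(\mathcal P^N\mid\mathcal F_0)=o(N). \tag{13}$$

Given $\epsilon>0$, choose $k\ge0$ and a finite $\mathcal F_k$-measurable partition $\mathcal P_*$ with $H(\mathcal P\mid\mathcal P_*)+H(\mathcal P_*\mid\mathcal P)<\epsilon$. The chain rule and invariance give

$$H(\mathcal P^N\mid\mathcal F_0)+N\epsilon\ \ge\ H(\mathcal P_*^N\mid\mathcal F_0)\ \ge\ \sum_{j=1}^NH\big(f^{-jl}\mathcal P_*\mid\mathcal F_{k+(j-1)l}\big)=N\,H(\mathcal P_*\mid\mathcal F_{k-l}).$$

By Eq. (13), $H(\mathcal P_*\mid\mathcal F_{k-l})\le\epsilon$ for every $l$. Letting $l\to\infty$, martingale convergence gives $H(\mathcal P\mid\mathcal F_{-\infty})\le2\epsilon$.

Thus $\{v>v_0\}$ belongs to the Pinsker algebra for all but countably many $v_0$, so $Q$ is measurable with respect to it. This algebra is invariant under every $\varphi_t$, because these maps commute with $f$. The signal $Q$ therefore has zero entropy. ∎

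## 5. Theta neurons and Schrödinger operators

In the second model of [4], the inputs are still given by Eqs. (2), while the units and the order parameter obey

$$\dot\theta=1-\cos\theta+(1+\cos\theta)(\eta+I), \tag{14}$$

$$\dot z=2iz+\tfrac12w\,(1+z)^2,\qquad w=-\Delta+i(\eta_0-1+I). \tag{15}$$

The inhibitory population obeys the same equations with tildes. The substitution $\tan(\theta/2)=-\dot\psi/\psi$ turns Eq. (14) into

$$-\ddot\psi-I(\varphi_tx)\psi=\eta\psi. \tag{16}$$

**Theorem 3.** *(a) Let $\varphi_t$ and $\mu$ be as in Theorem 2, and let $I$ be a real-valued analytic observable whose signal has positive entropy. Then Eq. (16) has a positive Lyapunov exponent for almost every $\eta\in\mathbb R$. Almost surely, the operator $-d^2/dt^2-I(\varphi_tx)$ has no absolutely continuous spectrum.*

*(b) In every state of Eqs. (15) with positive entropy, almost every excitability is locked, in both populations.*

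*Proof.* (a) Choose $E$ and $b\ge1$ such that $-b^2\le E+I\le-1$ on $K$. For $\eta\le E$, comparison with $\ddot\psi=\psi$ shows that the exponent is at least one.

For $\eta>E$ we use the Miura transformation. Add a variable $q$ with

$$\dot q=q^2+E+I.$$

The extended flow is analytic and leaves $K\times[-b,-1]$ forward invariant. It therefore has a compactly supported ergodic measure that projects to $\mu$. Put $k=\sqrt{\eta-E}$ and

$$u_1=\psi-\frac ik(\dot\psi+q\psi),\qquad u_2=\psi+\frac ik(\dot\psi+q\psi).$$

Then $\dot u_1=iku_1-qu_2$ and $\dot u_2=-iku_2-qu_1$. This is Eq. (4) with $\omega=2k$ and $Q=-q$. The change of variables and its inverse are bounded, so the exponents agree.

Since $I=\dot q-q^2-E$, the signal $Q$ has positive entropy. Theorem 2 gives positivity for almost every $\eta>E$. The spectral statement follows from the Ishii–Pastur–Kotani theorem [8], which identifies the almost sure absolutely continuous spectrum with the essential closure of the zero set of the exponent.

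(b) With $\rho$ as in Section 2, Eq. (15) gives

$$\dot\rho=\Delta|1+z|^2+\rho\operatorname{Re}[w(1+z)].$$

The point $z=-1$ is not stationary, so trajectories through the unit circle again leave the closed disk in backward time. Hence $K$ lies in the open bidisk. For two trajectories with the same input,

$$\dot D=-\Delta\Big(\frac{|1+z_1|^2}{\rho_1}+\frac{|1+z_2|^2}{\rho_2}\Big)D,$$

and the bracket is bounded away from zero on $K$. As in Section 2, each input has the entropy of $\mu$, so part (a) applies. Finally, $\theta/2$ is the angle of the vector $(\psi,-\dot\psi)$. Constancy of the Wronskian and Oseledets' theorem give locking, as before. ∎

## 6. Finite networks

Theorem 1 has a consequence for simulations like those of [4]. Take $N$ excitatory and $\tilde N$ inhibitory Adler units, with $z,\tilde z$ in Eqs. (2) replaced by the empirical means of $e^{i\theta_j}$ and $e^{i\tilde\theta_j}$. Draw the excitabilities independently from the two Lorentzians. Draw the initial phases independently from the Poisson kernels with means $z(0)$ and $\tilde z(0)$. Now run the same network twice, redrawing only the initial phases, and call the two runs $\theta_j$ and $\theta_j'$.

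**Corollary.** *Let $\mu$ be a state of Eqs. (3) with positive entropy. For $\mu$-almost every $(z(0),\tilde z(0))$,*

$$\lim_{t\to\infty}\ \lim_{N,\tilde N\to\infty}\ \mathbb E\,\frac1N\sum_{j=1}^N\big|e^{i\theta_j(t)}-e^{i\theta_j'(t)}\big|=0,$$

*and the same holds in the inhibitory population.*

*Proof.* Let $\vartheta_j$ solve Eq. (1) with the input given by Eqs. (3), and with $\vartheta_j(0)=\theta_j(0)$. For fixed $\omega_j$, the evolution of $e^{i\vartheta_j}$ is a Möbius automorphism of the disk. Its conditional mean is therefore the image of $z(0)$ under that map.

This image is bounded and holomorphic in $\omega$ in the upper half-plane. Its Lorentzian average is its value at $\omega_0+i\Delta$, which is $z(t)$. By independence, the empirical mean of the $e^{i\vartheta_j(t)}$ is within $N^{-1/2}$ of $z(t)$ in $L^1$. Gronwall's inequality, applied to both populations, gives

$$\mathbb E|\theta_j(t)-\vartheta_j(t)|\le Ce^{Ct}\big(N^{-1/2}+\tilde N^{-1/2}\big).$$

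The inner limit is thus $\mathbb E|e^{i\vartheta_1(t)}-e^{i\vartheta_1'(t)}|$. The exceptional initial phase has probability zero, so Theorem 1, Fubini's theorem and dominated convergence show that this tends to zero. ∎

## 7. Discussion and conclusions

The raster plots of [4] show drifting units both at fixed points and on limit cycles. We have proved that a positive fraction of such units is possible only in states of zero entropy, for both models and for all positive couplings and widths. Chimera states with a drifting part cannot be chaotic in this sense. Locking here is to the mean field: units with different excitabilities need not share a firing rate or spike together.

Theorems 2 and 3(a) do not use the form of the macroscopic equations. They apply equally to reductions with more populations, synaptic filters, sinusoidal forcing or rational densities of excitabilities. The reduction must be finite dimensional and analytic, the measure must have compact support, and the input to the population in question must have positive entropy. Delay equations such as that of [5] are not covered.

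The proof gives no lower bound for the locking rate, and the Corollary takes the limit of large networks before that of long times. The chaotic states of Appendix B lie on horseshoes, which are not attractors. Theorem 1 applies to every ergodic measure of positive entropy on the attractor displayed in [4], but the evidence that this particular attractor is chaotic remains numerical.

## Appendix A. On recovering the signal from $\beta$

Here we prove Lemma 4. Eq. (11) is a version of Krein's equation [13], and $r$ is the analogue of Simon's $A$-amplitude [19]. We derive both because we need the bounds. Write $Q(t)=Q(\varphi_tx)$, and let a hat denote $\int_0^\infty(\cdot)\,e^{i\omega s}ds$.

*Part (a).* Consider

$$r(t,s)=-\bar Q(t+s)+\int_0^sQ(t+p)\int_0^{s-p}r(t+p,q)\,r(t+p,s-p-q)\,dq\,dp .$$

Solve this by a series in $Q,\bar Q$, integrating along straight segments. By induction, the term of degree $2k+1$ is bounded by $\mathrm{Cat}_k\,M^{2k+1}|s|^{2k}/(2k)!$, where $\mathrm{Cat}_k\le4^k$ is the Catalan number. This holds whenever $t$ and $t+s$ lie in the strip of analyticity. So $r$ is holomorphic there, with $|r|\le Me^{2M|s|}$.

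For $\kappa\ge4M$, the transform $\hat r(t)$ in the variable $s$ has modulus at most $1/2$, and

$$\hat r(t)=-\int_0^\infty e^{i\omega p}\big[\bar Q(t+p)-Q(t+p)\hat r(t+p)^2\big]dp .$$

It therefore solves the second of Eqs. (6). By Eq. (5), the corresponding solution $u$ is square integrable at $+\infty$. Hence $\hat r=\beta$. Take $r(s)=r(0,s)$; Cauchy's estimates give the bounds on its derivatives.

For real arguments, this construction works for any measurable signal bounded by $M$. It also shows that $r$ on $[0,t]$ depends only on $Q$ on $[0,t]$.

*Part (b).* Replace $Q$ by zero after time $t$. This leaves $R$ unchanged, and replaces $\beta$ by $\beta_t=-\Phi_{21}(t)/\Phi_{22}(t)$. For real $\omega$ we have $\Phi\in SU(1,1)$ and $\|\Phi\|\le e^{Mt}$, so

$$1-|\beta_t|^2=|\Phi_{22}|^{-2}\ge e^{-2Mt}.$$

Under the Fourier transform, $R$ is a compression of multiplication by the bounded holomorphic function $\beta_t$ on the Hardy space. Thus $\|R\|^2\le1-e^{-2Mt}$.

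*Part (c).* Let $Jh(s)=\overline{h(t-s)}$, so that $JRJ=R^*$. Expand $\Psi=e^{i\omega t/2}\Phi$ in its Dyson series, and use the $SU(1,1)$ symmetry on the real axis. This gives

$$\Psi=\begin{pmatrix}e^{i\omega t}+\widehat{Ja}&\widehat{Jc}\\ \hat c&1+\hat a\end{pmatrix},$$

where $a$ and $c$ are bounded and supported on $[0,t]$. The variable $s$ is the total time that a term of the series spends in the first component. Explicitly,

$$c(s)=\sum_{k\ge0}s^k(t-s)^k\iint\bar Q(t_1)Q(t_2)\cdots\bar Q(t_{2k+1})\,dp\,dq .$$

The integrals run over $0<p_1<\dots<p_k<1$ and $0<q_1<\dots<q_k<1$. With $q_0=0$ and $p_{k+1}=1$, the times are

$$t_{2j-1}=sp_j+(t-s)q_{j-1},\qquad t_{2j}=sp_j+(t-s)q_j .$$

At $s=t$ only the term $k=0$ survives, so $c(t)=\bar Q(t)$. For complex $s$ we have $|\operatorname{Im}t_j|\le|\operatorname{Im}s|$. Hence $c$ is holomorphic in the strip, and

$$|c(s)|\le\sum_k\frac{M^{2k+1}|s|^k|t-s|^k}{k!^2}\le Me^{M(|s|+|t-s|)} .$$

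Cauchy's estimates give the stated bounds.

It remains to verify Eq. (11). The vector $u=\Psi\,(1,\beta)$ satisfies $\dot u_1=(i\omega+Q\beta)u_1$ and $|u_2|\le|u_1|$. Both of its components at time $t$ are therefore $O(e^{-\kappa t})$, uniformly in $\kappa\ge4M$. So the transforms of $Ja+r*Jc$ and of $c+r+r*a$ are $O(e^{-\kappa t})$. By the Paley–Wiener theorem, both functions vanish on $(0,t)$:

$$Ja+RJc=0,\qquad c+r+Ra=0 .$$

The first relation gives $a=-R^*c$, and the second becomes Eq. (11). Its solution is unique by part (b). ∎

## Appendix B. Existence of chaotic states

**Proposition.** *On a nonempty open set of parameters with positive couplings and widths, Eqs. (3) have a state of positive entropy.*

*Proof.* We drive a homoclinic loop of the excitatory population with a cycle of the inhibitory one, starting from $\Delta=\tilde k_E=0$. In this appendix $z=x+iy$ and $\tilde z=\tilde x+i\tilde y$.

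*The loop.* Take $k_E=5/2$ and $\omega_0=k_I$. Then

$$\dot x=\tfrac12(7x-5)y-k_I\tilde xy,\qquad \dot y=\tfrac12\big[y^2-(2x-1)(3x-1)\big]+k_I\tilde xx .$$

The function $V=(5-7x)\rho^{-7/2}$ satisfies $\dot V=7k_I\tilde x\,y\rho^{-7/2}$, so it is conserved when $k_I=0$.

In the part of the disk with $x<5/7$, $V$ increases to infinity with $y^2$. On the real axis it decreases from $+\infty$ at $x=-1$ to a minimum at $1/3$, and then rises to a maximum at $1/2$. For $k_I=0$ the point $(1/2,0)$ is a saddle, with eigenvalues $\pm\sqrt{3/8}$. Its level curve thus contains a homoclinic loop inside the disk.

Along this loop, $W(t)=7y\rho^{-7/2}$ decays exponentially and is not identically zero. Its Fourier transform $\hat W$ on the line is analytic, and so has isolated real zeros. Also $\hat W(0)=0$, because $W$ is the time derivative of $-2\rho^{-7/2}$.

*The cycle.* Take $\tilde k_I=3$. Each point $z_0=x_0+iy_0$ of the open disk with $y_0<0$ is an equilibrium of the inhibitory equation for

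$$\tilde\Delta=\tfrac12y_0(1-|z_0|^{-2})>0,\qquad \tilde\omega_0=3(1-x_0)+\tfrac12x_0(1+|z_0|^{-2}).$$

The trace of the linearization is $y_0(|z_0|^{-2}-2)$, which changes sign transversally at $|z_0|^2=1/2$. On that circle put $\tilde z-z_0=X+iY$, $a=-3y_0/2$ and $b=x_0/2$. The equation becomes

$$\dot X=aX-bY-2XY,\qquad \dot Y=7bX-aY+\tfrac12(5X^2+Y^2),$$

with divergence $-Y$. For small $|y_0|$ the eigenvalues are $\pm i\nu$, where $\nu^2=7b^2-a^2$. This frequency varies along the circle, so we can choose $z_0$ with $\hat W(\nu)\ne0$.

This equilibrium is not a center. Suppose it were, and let bars denote time averages over a closed orbit of small amplitude $\epsilon$. The multiplier of the orbit is one, so $\overline Y=0$. Averaging $X\dot X$ and $Y\dot Y$ gives

$$\overline{XY}=\frac ab\,\overline{X^2}+O(\epsilon^3),\qquad\overline{Y^2}=7\,\overline{X^2}+O(\epsilon^3).$$

Averaging the two equations themselves and eliminating $\overline X$ then gives

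$$\nu^2\,\overline Y=-20a\,\overline{X^2}+O(\epsilon^3)\ne0,$$

a contradiction.

Now move $z_0$ radially, with parameter $p=|z_0|^2-1/2$. The displacement of the return map is $\epsilon F(\epsilon,p)$, where $F$ is analytic, $F(0,0)=0$ and $\partial_pF(0,0)\ne0$. Its zeros form an analytic curve $p(\epsilon)$. This curve is not constant, because the equilibrium is not a center. For small $\epsilon>0$ we therefore have $p'(\epsilon)\neq0$, and so $\partial_\epsilon F\ne0$ on the curve. The corresponding cycles are hyperbolic. Their frequencies $\nu_\epsilon$ tend to $\nu$, and on them

$$\tilde x(t)=\text{const}+C\epsilon\,[\cos\nu_\epsilon t+o(1)]$$

in $C^1$, with $C\ne0$.

*The horseshoe.* The Melnikov function of the loop is $\int W(t)\tilde x(t+t_0)\,dt$. Since $\hat W(0)=0$ and $\hat W(\nu)\ne0$, it has simple zeros when $\epsilon$ is small. Fix such an $\epsilon$. By Melnikov's theorem [20, §4.5], for small $k_I>0$ the invariant manifold (disk) × (cycle) contains a hyperbolic periodic orbit with a transverse homoclinic orbit.

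The cycle is hyperbolic and does not feel the excitatory population. The periodic orbit is therefore hyperbolic in four dimensions. The remaining direction belongs to its stable or its unstable manifold, so the homoclinic orbit is transverse there too.

Such an orbit persists under small changes of all the parameters, including changes that make $\Delta$ and $\tilde k_E$ positive. The Smale–Birkhoff theorem [20, §5.3] then gives a suspended horseshoe in the open bidisk, which carries ergodic measures of positive entropy. ∎
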